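# Size-Independent Bounds on the Sensitivity of Temporal Starvation in Ideal CSMA Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— The equilibrium throughputs of an ideal (saturated, collision-free) CSMA network depend on the backoff and transmission times only through their means. Temporal starvation lacks this property, and its quantitative theory has been developed mainly for exponential timers. We compare a stationary network with general timers to the exponential network with the same means. Suppose the timers have finite variance and satisfy Cramér's condition, for which a density suffices. Then the mean hitting time of every set of activity states, the mean round-trip time between any two disjoint sets, and the variance of every exponentially weighted throughput average lie between $a$ and $b$ times their exponential values. The constants are explicit and depend only on the shapes of the timer distributions. They do not depend on the contention graph, its size, or the access intensities. The lower bound needs Cramér's condition only for the backoff. With uniform backoff it holds with $a=1/6$, which is optimal for the variance. For fixed-length packets no such constant $b$ exists. With uniform backoff and unit-length packets, we show instead that the mean waiting time of every link is at most $8+2\Lambda$ times its exponential value, plus 2. Here $\Lambda$ is at most the largest total access intensity of the neighbors of a link, and the linear dependence on $\Lambda$ is necessary. The proofs represent each timer as a passive electrical element.

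## I. INTRODUCTION

In a carrier-sense-multiple-access (CSMA) network, a link stays silent while any of its neighbors transmits. A link can therefore be shut out for long periods even when its long-run throughput is good. Kai and Liew [1] called this *temporal starvation* and traced it to *traps*, groups of states that the network is slow to leave.

The tractable model of CSMA has exponential backoff and transmission times. Practical protocols use uniform backoff, often with packets of one fixed length. Two kinds of insensitivity are needed to connect the model to practice:

1) *Equilibrium insensitivity* - Long-run throughputs should not depend on the shapes of the timer distributions. This holds exactly [2], [3].

2) *Temporal insensitivity* - The length of starvation and the size of throughput fluctuations should not depend much on these shapes either. This is the subject of the present paper.

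Kai and Liew proved that the mean duration of one visit to a trap is insensitive, and concluded that their treatment applies to general timers. However, one visit does not determine how long a link starves, because the network may re-enter the trap many times. Their computation of passage times between traps returns to exponential timers [1, Sec. VI-C].

The gap is real. Take three links in a row, each with access intensity $\rho$. With exponential timers, the middle link waits a time of order $\rho$. With uniform backoff and fixed-length packets, it waits a time of order at least $\rho^2$ (Section V-C). Even for smoother timers, an escape from a trap can involve many links. A constant distortion per link could then compound into a factor exponential in the network size.

We show that this compounding does not happen. All results concern the stationary ideal CSMA network with timers of finite variance. There are two contributions:

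1. If all timers satisfy Cramér's condition, then hitting times, round-trip times and throughput variances are within constant factors of their exponential values, uniformly over all graphs and access intensities (Theorem 1 and Corollary 1). The lower bounds need the condition only for the backoff.

2. If the backoff satisfies Cramér's condition and packet lengths have mean one and a bounded third moment, then link waiting times and the correlation time are at most $O(1+\Lambda)$ times their exponential values, plus a constant (Theorem 2 and Corollary 2). Here $\Lambda$ is a local measure of contention. This covers fixed-length packets, for which the order in $\Lambda$ is optimal for waiting times.

The constants in contribution 1 are small. For uniform backoff and exponential packets, every ratio lies in $[2/3,3/2]$. For uniform backoff and any packet lengths of finite variance, every ratio is at least $1/6$. Reshaping the packet lengths therefore cannot cure starvation.

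Contribution 2 carries the phase transition of the hard-core model over to uniform backoff and fixed-length packets. With a common access intensity a fixed fraction below the tree uniqueness threshold, the correlation time is bounded independently of network size. Just above the threshold it can be exponentially large (Corollary 4).

**Related Work**

Equilibrium insensitivity of CSMA was proved in [2], [3], and belongs to the classical theory of generalized semi-Markov processes [4]. Insensitivity of mean residence times in that theory was studied in [5], and for traps in [1]. These are identities for stationary probabilities and flows. They do not control correlations between successive visits to a set.

For exponential timers, the network is the Glauber dynamics of the hard-core model. Transition times at large access intensity were analyzed in [6]-[8]. Fast relaxation below the uniqueness threshold was proved in [9], and slow mixing just above it in [10]. For fixed-length packets, the three-link network was modeled in [11]. We know of no earlier two-sided comparison for general timers that is uniform in the network.

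The closest general tool is the sector condition, which compares the capacities of a non-reversible Markov chain with those of its symmetrization [12]. It applies to a fixed phase-type representation of the timers, with a constant that depends on that representation. Our constants depend on the distribution alone and survive the passage to limits such as uniform or constant timers.

We borrow the electrical view of reversible chains [13], storage functions [14], and the Kalman–Yakubovich–Popov (KYP) lemma [15]. Changing the norm and correcting a test function are familiar from hypocoercivity [16]. Appendix B uses a Bochner identity of the type introduced in [17].

Section II describes the approach and Section III the model. Section IV defines the impedance of a timer. Section V states the comparison theorems, Section VI applies them, and Section VII concludes. The main proofs are in the appendices.

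## II. MOTIVATION AND OVERVIEW OF THE APPROACH

The mean duration of a visit to a trap equals its probability divided by its entrance rate. This ratio cannot tell whether exits are evenly spread in time or come in bursts. A starving link is affected by the difference.

In the three-link network with fixed-length packets, the middle link can count down only when the short backoffs of the two outer links overlap. The offset between the outer links changes by only about $1/\rho$ per packet. Overlaps therefore come in bursts separated by long gaps. A comparison theorem must measure how close a timer is to being periodic.

An electrical picture provides the measure. With exponential timers, the state-transition diagram is a circuit with a capacitor at each state and a resistor on each edge. A general timer has the same capacitance, which reflects equilibrium insensitivity. Its resistor is replaced by a frequency-dependent impedance $Z(s)$, and periodicity appears as a resonance of $Z$.

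If $Z$ has no resonance, the timer dissipates energy comparably to a resistor at every frequency. The KYP lemma turns this into an inequality for an inner product on functions of the timer's internal state. We then take the tensor product of these inner products over all links. Each transition involves one link, so each edge of the diagram inherits the inequality with the same constant. The new norm is never compared with the usual $L^2$ norm, which is why no factor is lost per link.

## III. SYSTEM MODEL

### A. The ideal CSMA network

The links $1,\dots,N$ are the vertices of a contention graph $G$, and $i\sim k$ denotes adjacency. The state $X(t)$ is the set of active links. It belongs to the family $S$ of independent sets of $G$. We write $x+i$ and $x-i$ for adding and removing a link. Link $i$ is *free* in $x$ if $i\notin x$ and $x+i\in S$.

An idle link holds a backoff timer, which runs while the link is free and is frozen otherwise. When it expires, the link transmits, and afterwards draws a new backoff. All timers are independent. For link $i$, backoffs have law $F_{i,0}$ and transmission times have law $F_{i,1}$.

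**Throughout, all timer laws are on $(0,\infty)$ and have finite variance.** Their means are $m_{i,0}$ and $m_{i,1}$. The access intensity is $\rho_i=m_{i,1}/m_{i,0}$.

### B. Equilibrium and the exponential network

We always start in equilibrium. That is, $X(0)$ has law

$$\pi(x)=\Xi^{-1}\prod_{i\in x}\rho_i ,\tag{1}$$

where $\Xi$ normalizes. Given $X(0)$, the residual timers are independent, and a timer of law $F$ and mean $m$ has residual density $(1-F(t))/m$. The process is then stationary [2], [3]. Almost surely no two timers expire together (Appendix D).

For functions on $S$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. An *edge* $e=(x,i)$ joins $x$ to $x+i$, where $i$ is free in $x$. Put

$$C_e=\frac{\pi(x)}{m_{i,0}}=\frac{\pi(x+i)}{m_{i,1}},\qquad \nabla_e u=u(x+i)-u(x).\tag{2}$$

For a positive vector $\mathbf r=(r_i)$, the *$\mathbf r$-stretched exponential network* has exponential timers with means $r_im_{i,0}$ and $r_im_{i,1}$. It is a Markov chain, reversible for $\pi$, with Dirichlet form

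$$\mathcal E_{\mathbf r}(u)=\sum_{e=(x,i)}\frac{C_e}{r_i}(\nabla_eu)^2 .\tag{3}$$

The case $\mathbf r=\mathbf 1$ is *the exponential network*. We write $\mathcal E$ for its form and $L^0$ for its generator, and mark its other quantities with a superscript $0$.

### C. Measures of temporal starvation

1) *Hitting time.* For nonempty $A\subseteq S$, let $\tau_A=\inf\{t\ge0:X(t)\in A\}$. The *mean waiting time* of link $i$ is $W_i=E[\tau_{\{x:\,i\in x\}}]$. This is the starvation measure of [1, App. E], except that a link that is already transmitting waits zero time.

2) *Round-trip time.* For disjoint nonempty $A,B\subseteq S$, a *crossing* is a departure from $A$ after which $B$ is reached before $A$. The mean round-trip time $R(A,B)$ is the reciprocal of the expected number of crossings per unit time. For two traps, it measures how slowly they alternate.

3) *Throughput variance.* For $g:S\to\mathbb R$ and $\lambda>0$, let $\sigma_\lambda^2(g)$ be the variance of $\lambda\int_0^\infty e^{-\lambda t}g(X(t))\,dt$. For $g(x)=1_{\{i\in x\}}$, this is the variance of the throughput of link $i$ on the time scale $1/\lambda$.

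4) *Correlation time.* For $V:S\to(0,\infty)$, define

$$Q(V,g)=E\int_0^\infty g(X(0))\,g(X(t))\,e^{-\int_0^tV(X(s))\,ds}\,dt .\tag{4}$$

The correlation time $t_{\rm cor}$ is the supremum of $\limsup_{\lambda\downarrow0}Q(\lambda,g)/\|g\|^2$ over nonzero $g$ of mean zero. For the exponential network it is the inverse spectral gap.

The first three measures can also be recovered from $Q$, so $Q$ is the quantity we compare. For the exponential networks, reversibility gives the standard formulas

$$Q_{\mathbf r}(V,g)=\max_u\{2\langle g,u\rangle-\langle u,Vu\rangle-\mathcal E_{\mathbf r}(u)\},\tag{5}$$

$$E[\tau^0_A]=\max_{u=0\text{ on }A}\{2\langle 1,u\rangle-\mathcal E(u)\}.\tag{6}$$

In particular, $Q_{\mathbf r}$ is continuous and nondecreasing in $\mathbf r$.

## IV. THE IMPEDANCE OF A TIMER

### A. Definition

Let $F$ have mean $m$, variance $c^2m^2$ and Laplace transform $\hat F$.

**Definition of impedance:** For $\operatorname{Re}s>0$, let

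$$Z(s)=\frac{1+\hat F(s)}{1-\hat F(s)}-\frac{2}{ms}.\tag{7}$$

Define

$$a(F)=\inf_{s}\operatorname{Re}Z(s),\qquad b(F)=\inf\{b>0:\ |Z(s)|^2\le b\operatorname{Re}Z(s)\text{ for all }s\}.\tag{8}$$

These two numbers do not change when the timer is rescaled. We have $Z(0+)=c^2$ and $Z(+\infty)=1$. For an exponential timer, $Z\equiv1$.

*Cramér's condition* is $\limsup_{|\omega|\to\infty}|\hat F(\mathrm i\omega)|<1$. It holds whenever $F$ has a nonzero absolutely continuous part.

***Lemma 1:*** Always $0\le a(F)\le1\le b(F)$. Moreover, $b(F)<\infty$ if and only if $F$ satisfies Cramér's condition. In that case $a(F)>0$, $Z$ extends continuously to the imaginary axis, and (8) may be evaluated on that axis.

***Proof:*** See Appendix C.

### B. Examples

The entries of Table I are proved in Appendix C.

Table I. Constants of some timer laws

| Law | $c^2$ | $a(F)$ | $b(F)$ |
|---|---|---|---|
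| Exponential | 1 | 1 | 1 |
| Uniform on $(0,2m)$ | 1/3 | 1/3 | $\le 2$ |
| Erlang with two stages | 1/2 | 1/2 | 1 |
| Finite mixture of exponentials | $\ge 1$ | 1 | $c^2$ |
| Constant | 0 | 0 | $\infty$ |

## V. COMPARISON WITH THE EXPONENTIAL NETWORK

### A. The two-sided comparison

For each link put

$$a_i=\frac{a(F_{i,0})+a(F_{i,1})}{2},\qquad b_i=\frac{b(F_{i,0})+b(F_{i,1})}{2}.$$

Let $\mathbf a=(a_i)$, $\mathbf b=(b_i)$, $a=\min_ia_i$ and $b=\max_ib_i$.

***Theorem 1:*** For every contention graph, all timer means, every $V:S\to(0,\infty)$ and every $g:S\to\mathbb R$,

$$Q_{\mathbf a}(V,g)\ \le\ Q(V,g)\ \le\ Q_{\mathbf b}(V,g).\tag{9}$$

The left inequality holds whenever $a>0$, in particular when all backoff laws satisfy Cramér's condition. The right inequality holds whenever $b<\infty$, that is, when all timer laws satisfy it.

***Proof:*** See Appendix A.

***Corollary 1:*** In each of the following, the inequality involving $a$ holds if $a>0$, and the one involving $b$ holds if $b<\infty$.

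(i) For all nonempty $A$ and all $\lambda>0$,
$$E\big[e^{-\lambda b\tau_A^0}\big]\le E\big[e^{-\lambda\tau_A}\big]\le E\big[e^{-\lambda a\tau^0_A}\big],\qquad aE[\tau^0_A]\le E[\tau_A]\le bE[\tau_A^0].$$

(ii) For all disjoint nonempty $A$ and $B$, $\ aR^0(A,B)\le R(A,B)\le bR^0(A,B)$.

(iii) For all $g$ and $\lambda>0$, $\ a\,\sigma^{2}_\lambda(g)^0\le\sigma^2_\lambda(g)\le b\,\sigma^{2}_\lambda(g)^0$.

(iv) $a\,t^0_{\rm cor}\le t_{\rm cor}\le b\,t^0_{\rm cor}$.

***Proof:*** By (9) and monotonicity, $Q$ lies between its values for the processes $X^0(t/a)$ and $X^0(t/b)$.

(i) Take $g=1$ and $V=\lambda+k1_A$. For each of the three processes, $Q\to E[1-e^{-\lambda\tau_A}]/\lambda$ as $k\to\infty$. This gives the first statement, and $\lambda\downarrow0$ gives the second.

(ii) Take $g=k1_A$ and $V=\lambda+k1_{A\cup B}$. Place Poisson marks at rate $k$ on the times spent in $A\cup B$. By recurrence of stationary processes, every mark in $A$ has a successor.

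As $\lambda\downarrow0$, $Q(V,g)$ increases to the rate of marks in $A$ whose successor is in $A$. Hence $k\pi(A)-Q(V,g)$ tends to the expected number of marks in $[0,1]$ that lie in $A$ and have their successor in $B$.

This number is at most one plus the number of jumps in $[0,1]$, which is integrable. As $k\to\infty$ it converges in probability to the number of crossings in $[0,1]$. The iterated limit is therefore $1/R(A,B)$, for each of the three processes.

(iii), (iv) Since $a\le1\le b$, (5) and (9) give $aQ^0\le Q\le bQ^0$. For $g$ of mean zero, stationarity gives $\sigma_\lambda^2(g)=\lambda Q(\lambda,g)$. □

Some comparisons hold with constant one. By Table I, mixtures of exponentials never reduce any of the four measures, on any graph. Two-stage Erlang timers never increase any of them.

### B. Fixed-length packets

Constant transmission times have $b=\infty$. The upper bound then requires a parameter of the network.

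**Definition of contention load:** Let $\Gamma$ be the $N\times N$ matrix with $\Gamma_{ik}=\sqrt{\rho_i\rho_k}$ if $i=k$ or $i\sim k$, and $\Gamma_{ik}=0$ otherwise. The contention load is $\Lambda=\max\{0,-\lambda_{\min}(\Gamma)\}$.

The inequality $2\sqrt{\rho_i\rho_k}\,|\phi_i\phi_k|\le\rho_k\phi_i^2+\rho_i\phi_k^2$ shows that

$$\Lambda\le\max_i\sum_{k\sim i}\rho_k .\tag{10}$$

***Theorem 2:*** Suppose that every backoff law satisfies $a(F_{i,0})\ge a_*>0$ and $b(F_{i,0})\le b_*<\infty$. Suppose that every transmission time has mean 1 and third moment at most $M$. Put $K=(4M-3)/(3a_*)$. Then for every contention graph, every $V:S\to(0,\infty)$ and every $g:S\to\mathbb R$,

$$Q(V,g)\le\big[b_*+K(\Lambda+2\max V)\big]\,Q^0(V,g)+2K\|g\|^2 .\tag{11}$$

***Proof:*** See Appendix B.

Let $q_A$ be the largest total rate at which the exponential network jumps out of $A$ from a state of $A$. For $A=\{x:i\in x\}$ and unit mean transmission time, $q_A=1$.

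***Corollary 2:*** Under the assumptions of Theorem 2,

$$t_{\rm cor}\le(b_*+K\Lambda)\,t^0_{\rm cor}+2K,\qquad E[\tau_A]\le2\big[b_*+K(\Lambda+2q_A)\big]E[\tau^0_A]+2K .$$

In particular, for uniform backoff and packets of constant length 1,

$$\tfrac16W_i^0\le W_i\le(8+2\Lambda)W_i^0+2,\qquad \tfrac16t^0_{\rm cor}\le t_{\rm cor}\le(2+\Lambda)t^0_{\rm cor}+2 .\tag{12}$$

***Proof:*** The first bound follows from $V=\lambda\downarrow0$.

For the second, take $V=\lambda+q_A1_A$ and $g=1_{A^c}$. The integrand in (4) is nonnegative and equals $e^{-\lambda t}$ before $\tau_A$. Hence $\liminf_{\lambda\downarrow0}Q(V,g)\ge E[\tau_A]$.

Given $u$, put $\tilde u=u1_{A^c}$. On an edge joining $x\notin A$ to $y\in A$, we have $u(x)^2\le2(u(x)-u(y))^2+2u(y)^2$. Thus $\mathcal E(\tilde u)\le2\mathcal E(u)+2\langle u,Vu\rangle$. By (5) and (6),
$$Q^0(V,g)\le\max_{\tilde u=0\text{ on }A}\{2\langle1,\tilde u\rangle-\tfrac12\mathcal E(\tilde u)\}=2E[\tau_A^0].$$
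Now apply (11).

For (12), take $a_*=1/3$, $b_*=2$ and $M=1$, so that $K=1$. The lower bounds come from Corollary 1. □

### C. Sharpness

***Proposition 1:***

(i) Consider a single link whose backoff satisfies Cramér's condition. Let $c_0^2$ and $c_1^2$ be the squared coefficients of variation of its two timers. Then $t_{\rm cor}/t^0_{\rm cor}=(c_0^2+c_1^2)/2$. The ratio of throughput variances has the same limit as $\lambda\downarrow0$.

(ii) Consider the path $1\sim2\sim3$, with backoffs uniform on $(0,2/\rho)$ and packets of length 1. Then $\Lambda=(\sqrt2-1)\rho$, and for $\rho\ge40$,
$$W_2^0\le2\rho,\qquad W_2\ge\lfloor\rho^2/200\rfloor/300 .$$

By (i) and Table I, the constant $a$ is optimal for any two laws in the table with non-constant backoff. This includes the value $1/6$. Likewise, $b$ is optimal for mixtures of exponentials. By (ii), the factor of order $\Lambda$ in the bound on $W_i$ is necessary.

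***Proof:*** Part (i) is proved at the end of Appendix A.

For (ii), the least adjacency eigenvalue of the path is $-\sqrt2$, which gives $\Lambda$. In the exponential network, let $h_n$ be the mean waiting time of link 2 when it is idle and $n$ outer links are active. First-step analysis gives $h_0=\rho+2+1/\rho$, $h_1=h_0+1+\rho/2$ and $h_2=h_1+1/2$. All three are at most $2\rho$.

In the actual network, $\pi(\{1,3\})\ge1/2$. So with probability at least $1/200$, both outer links start active, with residual times $r_1\in[0.1,0.2]$ and $r_3\in[0.6,0.7]$.

Let $\Sigma^k_n$ be the sum of the first $n$ backoffs of link $k$. Until link 2 transmits, the idle intervals of an outer link $k$ are
$$[r_k+n+\Sigma_n^k,\ r_k+n+\Sigma^k_{n+1}],\qquad n\ge0.$$
Put $n_0=\lfloor\rho^2/200\rfloor$. A backoff has variance $1/(3\rho^2)$. By Kolmogorov's inequality, with probability at least $2/3$ we have $|\Sigma^k_n-n/\rho|\le0.1$ for all $n\le n_0$ and $k=1,3$.

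On this event, the idle intervals of index $n\le n_0$ lie in $n(1+1/\rho)+[0,0.35]$ for link 1, and in $n(1+1/\rho)+[0.5,0.85]$ for link 3. They never overlap, so link 2 stays frozen up to time $n_0$. □

## VI. APPLICATIONS TO TEMPORAL STARVATION

In Parts A and B, mean transmission times are 1 and all links have access intensity $\rho$.

### A. Traps determine the order of the waiting time

Following [1], delete from the state-transition diagram all states with fewer than $l$ active links, for some $l$. A connected component with more than one state is a *trap*. It is *frozen* for link $i$ if $i$ is idle in all its states. The mean duration of a visit to a frozen trap $Tr$ is $T_V(Tr)=\pi(Tr)/\mathcal E(1_{Tr})$, its probability divided by its entrance rate.

Let $\Phi_i$ be the maximum of $\pi(Tr)T_V(Tr)$ over the frozen traps of link $i$, or 0 if there are none. In [1, App. E], unbounded growth of this quantity with $\rho$ is given as a sufficient condition for starvation. Under Cramér's condition it is also necessary, and $\Phi_i$ gives the order of growth.

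***Corollary 3:*** If all timer laws satisfy Cramér's condition and $\rho\ge1$, then
$$a\,\Phi_i\le W_i\le C_G\,b\,(1+\Phi_i),$$
where $C_G$ depends only on $G$.

***Proof:*** By Corollary 1, it suffices to treat $W_i^0$. By (6), this is the maximum of $\langle1,u\rangle^2/\mathcal E(u)$ over nonzero $u$ vanishing on $A=\{x:i\in x\}$. Taking $u=1_{Tr}$ gives the lower bound.

For the upper bound, fix $x\notin A$. Let $l\ge1$ be the least integer such that $x$ cannot reach $A$ through states of size at least $l$. There is a self-avoiding path from $x$ to $A$ through states of size at least $l-1$. Its edges have $C_e\ge\rho^l/\Xi$. By Cauchy–Schwarz,
$$\pi(x)^2u(x)^2\le|S|\,\big[\pi(x)^2\,\Xi\rho^{-l}\big]\,\mathcal E(u).$$
If $l\ge|x|$, the bracket is at most 1.

If $l<|x|$, the component of $x$ among the states of size at least $l$ is a frozen trap $Tr$. It has $\pi(Tr)\ge\pi(x)$ and $\mathcal E(1_{Tr})\le N|S|\rho^l/\Xi$. So the bracket is at most $N|S|\Phi_i$. Summing over $x$ completes the proof. □

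In Proposition 1(ii), $\Phi_2\le W_2^0\le2\rho$. Thus the traps no longer give the order of the waiting time when packets have fixed length.

### B. The threshold for large networks

For $\Delta\ge3$, let $\rho_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$ be the tree uniqueness threshold. Let $P$ be the discrete-time heat-bath Glauber dynamics for $\pi$. We use two published results.

- If $G$ has maximum degree $\Delta$, $0<\delta<1$ and $\rho\le(1-\delta)\rho_c(\Delta)$, then the spectral gap of $P$ is at least $1/(C(\delta)N)$ [9, Thm. 1.3].
- There is $\epsilon_\Delta>0$ with the following property. For fixed $\rho\in(\rho_c(\Delta),\rho_c(\Delta)+\epsilon_\Delta)$, the mixing time of $P$ on a random $\Delta$-regular bipartite graph is $e^{\Omega(N)}$ with probability tending to one [10, Thm. 1.1].

***Corollary 4:*** Let the timers satisfy the assumptions of Theorem 2 with fixed $a_*$, $b_*$ and $M$. Uniform backoff with fixed-length packets is one example.

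(i) If $G$ has maximum degree $\Delta\ge3$ and $\rho\le(1-\delta)\rho_c(\Delta)$, then $t_{\rm cor}$ is bounded by a constant depending only on $\delta,a_*,b_*,M$.

(ii) For fixed $\rho\in(\rho_c(\Delta),\rho_c(\Delta)+\epsilon_\Delta)$, a random $\Delta$-regular bipartite graph has $t_{\rm cor}\ge e^{\Omega(N)}$ with probability tending to one.

***Proof:*** We have $L^0=(1+\rho)N(P-I)$.

In (i), this gives $t^0_{\rm cor}\le C(\delta)$. Also $\Lambda\le\Delta\rho_c(\Delta)\le12$ by (10), so Corollary 2 applies.

In (ii), $P$ is positive semidefinite and $\log(1/\min\pi)=O(N)$. Its mixing time is therefore at most $O(N)$ times its inverse gap, so $t^0_{\rm cor}\ge e^{\Omega(N)}$. Apply Corollary 1 with $a\ge a_*/2$. □

### C. Limits on remedies

Changing the shape of the packet-length distribution leaves all equilibrium throughputs intact, so it is a tempting remedy. With uniform backoff, however, no choice of finite variance brings any of our four measures below one sixth of its exponential value. Larger gains require another change, for instance to the access intensities or to the contention graph.

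Randomizing packet lengths does remove the extra factor of order $\Lambda$ that fixed lengths can cause. With uniform backoff and uniform packet lengths, all four measures are at most twice their exponential values.

## VII. CONCLUSION

For timers of finite variance satisfying Cramér's condition, the exponential model predicts the temporal starvation of a stationary ideal CSMA network up to factors determined by single timers. For fixed-length packets with uniform backoff, waiting times and correlation times can incur a further factor that is at most linear in the local contention load. Neither factor grows with the number of links as such.

The results concern the activity process started in equilibrium. They do not compare passage times from a prescribed initial state or worst-case mixing times, and they do not cover collisions or adaptive contention windows.

## APPENDIX A: PROOF OF THEOREM 1

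By Lemmas 4 and 5 in Appendix D, and because $Q_{\mathbf r}$ is continuous and monotone in $\mathbf r$, it suffices to treat phase-type timers. The proof has four steps.

**Step 1:** We write one timer as a linear system with transfer function $Z$.

**Step 2:** We construct inner products in which this system dissipates energy like a resistor.

**Step 3:** We form their tensor product and obtain one inequality for each edge.

**Step 4:** We combine these inequalities with (5).

### 1. One timer as a linear system

A phase-type timer is the absorption time of a finite Markov chain. Let $\alpha$ be its initial row vector, $T$ its subgenerator and $\theta=-T\mathbf 1$ its vector of exit rates. We discard unreachable phases. The equilibrium phase law $\nu=\alpha(-T)^{-1}/m$ is then positive, and

$$\nu T=-\alpha/m,\qquad \nu\theta=1/m .$$

Started from $\nu$, the absorption time has density $(1-F(t))/m$.

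Let $f$ be a function of the phase. Let $y$ be a number, which represents the value taken after expiry. Define

$$\dot f=Tf+\theta y,\qquad j=y-\alpha f,\qquad w=y+\alpha f-2\nu f .$$

We call $j$ the *current* and $w$ the *voltage*. Note that

$$\nu\dot f=j/m .\tag{A1}$$

Put $z=f-(\nu f)\mathbf 1$ and $\dot z=\dot f-(\nu\dot f)\mathbf 1$. Since $y-\nu f=j+\alpha z$, we have

$$\dot z=\mathsf Az+\mathsf Bj,\qquad w=j+2\alpha z,\tag{A2}$$

where $\mathsf A=T+\theta\alpha$ and $\mathsf B=\theta-\mathbf 1/m$.

The matrix $\mathsf A$ generates an irreducible chain with stationary law $\nu$. We regard it as an operator on $\{z:\nu z=0\}$, where all its eigenvalues have negative real part. This space contains $\mathsf B$.

Now choose $y=1$ and $f=(s-T)^{-1}\theta$. Then $\dot f=sf$ and $\alpha f=\hat F(s)$. Also $\nu f=j/(ms)$ by (A1), so $w=Z(s)j$. Comparing with (A2) gives

$$Z(s)=1+2\alpha(s-\mathsf A)^{-1}\mathsf B .\tag{A3}$$

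### 2. Dissipative inner products

Call a quadratic form $d(j,w)$ *admissible* if there is an inner product on functions of the phase such that, for all $f$ and $y$,

$$\langle f,\mathbf 1\rangle=\nu f,\qquad 2m\langle f,\dot f\rangle\le y^2-(\alpha f)^2-d(j,w).\tag{A4}$$

***Lemma 2:*** The form $a'j^2$ is admissible for $0<a'<a(F)$, and $w^2/b'$ is admissible for $b'>b(F)$. The average of two admissible forms is admissible. The form $0$ is admissible with the inner product of $L^2(\nu)$.

***Proof:*** We use the strict KYP lemma [15, Thm. 1], which needs no controllability assumption. It states the following. Suppose $\mathsf A$ has no eigenvalue on the imaginary axis. Let $\Psi(z,j)$ be a real quadratic form whose Hermitian extension satisfies
$$\Psi\big((\mathrm i\omega-\mathsf A)^{-1}\mathsf B,\,1\big)<0\quad\text{for all }\omega\in\mathbb R\cup\{\infty\}.$$
Then there is a real symmetric $\mathsf P$ such that
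$$\Psi(z,j)+2z^{\top}\mathsf P(\mathsf Az+\mathsf Bj)<0\quad\text{for all }(z,j)\ne0 .\tag{A5}$$

Take $\Psi=d(j,w)-jw$, with $w=j+2\alpha z$. By (A3), the hypothesis reads $a'<\operatorname{Re}Z(\mathrm i\omega)$ for the first form. For the second it reads $|Z(\mathrm i\omega)|^2/b'<\operatorname{Re}Z(\mathrm i\omega)$. A phase-type law has a density, so both hold by Lemma 1. They also hold at $\omega=\infty$, where $Z=1$.

Setting $j=0$ in (A5) gives $z^\top\mathsf P\mathsf Az<0$ for $z\ne0$. Since $\mathsf A$ is stable, $\mathsf P$ is positive definite. (With a single phase, $z=0$ and (A5) is immediate.) Define
$$\langle f,f'\rangle=(\nu f)(\nu f')+z^\top\mathsf Pz'/m .$$
Then $\langle f,\mathbf 1\rangle=\nu f$. By (A1), (A2) and (A5),
$$2m\langle f,\dot f\rangle\le2(\nu f)j+jw-d=(y+\alpha f)(y-\alpha f)-d,$$
which is (A4).

For the average of two forms, average the two inner products.

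Finally, $2f\dot f\le T(f^2)+\theta y^2$ holds pointwise, because the difference is a sum of rates times squared increments. Integrating against $m\nu$ gives $2m\langle f,\dot f\rangle_{L^2(\nu)}\le y^2-\alpha(f^2)\le y^2-(\alpha f)^2$. □

### 3. The network

For each link $i$ and each $\sigma\in\{0,1\}$, choose an admissible form $d_{i,\sigma}$ for the timer $F_{i,\sigma}$. Let $H_{i,\sigma}$ be the corresponding inner-product space. Write $x_i=1_{\{i\in x\}}$.

The state $x$, together with the phases of all $N$ timers, is a finite Markov chain. Let $L$ be its generator. A function of this chain is a family $f=(f_x)$ with $f_x\in\bigotimes_iH_{i,x_i}$. Using the tensor-product inner products, define
$$\langle f,f'\rangle=\sum_x\pi(x)\langle f_x,f'_x\rangle .$$

On functions of $x$ alone, this is the inner product of $L^2(\pi)$. By the first part of (A4), $p(x)=\langle f_x,\mathbf 1\rangle$ is the equilibrium mean of $f$ given $x$. Since $\mathbf 1$ is a unit vector,

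$$\langle f,Vf\rangle\ge\langle p,Vp\rangle .\tag{A6}$$

Fix an edge $e=(x,i)$. At its two ends, every link other than $i$ holds the same type of timer. So the space $\mathcal K_e=\bigotimes_{k\ne i}H_{k,x_k}$ is common to both ends. Write
$$f^0=f_x\in H_{i,0}\otimes\mathcal K_e,\qquad f^1=f_{x+i}\in H_{i,1}\otimes\mathcal K_e .$$
With $\alpha_{i,\sigma}$ and $\nu_{i,\sigma}$ acting on the first factor, define the following vectors of $\mathcal K_e$:
$$o_\sigma=\alpha_{i,\sigma}f^\sigma,\qquad J_e=o_1-o_0,\qquad w_{e,\sigma}=o_0+o_1-2\nu_{i,\sigma}f^\sigma .$$
These satisfy

$$\langle\mathbf 1,w_{e,0}-w_{e,1}\rangle=2\nabla_ep .\tag{A7}$$

Each running timer of a state corresponds to exactly one edge at that state. Hence $L=\sum_eL_e$, where $L_ef$ vanishes away from the ends of $e$ and
$$(L_ef)^\sigma=T_{i,\sigma}f^\sigma+\theta_{i,\sigma}\otimes o_{1-\sigma}.$$

Expand in an orthonormal basis of $\mathcal K_e$. In each coordinate we have two systems of the kind in Step 1. The backoff has current $J_e$ and voltage $w_{e,0}$. The transmission has current $-J_e$ and voltage $w_{e,1}$.

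By (2), the weights of the two ends are $C_em_{i,0}$ and $C_em_{i,1}$. Add (A4) over both timers and all coordinates. The terms $\|o_1\|^2-\|o_0\|^2$ and $\|o_0\|^2-\|o_1\|^2$ cancel, leaving

$$-\langle f,L_ef\rangle\ge\frac{C_e}{2}\big[d_{i,0}(J_e,w_{e,0})+d_{i,1}(-J_e,w_{e,1})\big].\tag{A8}$$

Here squares are read as squared norms in $\mathcal K_e$.

Next, suppose that $h$ equals $\mathbf 1\otimes h_0$ at $x$ and $\mathbf 1\otimes h_1$ at $x+i$. Then (A1) gives

$$\langle h,L_ef\rangle=-C_e\langle h_1-h_0,J_e\rangle .\tag{A9}$$

### 4. The two bounds

Let $f=(V-L)^{-1}g$. By the Feynman–Kac formula, $Q=Q(V,g)$ is the equilibrium mean of $gf$. Since $g$ depends only on $x$,

$$Q=\langle g,p\rangle=\langle g,f\rangle=\langle f,Vf\rangle-\sum_e\langle f,L_ef\rangle .\tag{A10}$$

This holds for every choice of the inner products.

*Upper bound.* Choose $d_{i,\sigma}=w^2/b'_{i,\sigma}$ with $b'_{i,\sigma}>b(F_{i,\sigma})$, and put $b'_i=(b'_{i,0}+b'_{i,1})/2$. By Cauchy–Schwarz and (A7),
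$$\frac12\left[\frac{\|w_{e,0}\|^2}{b'_{i,0}}+\frac{\|w_{e,1}\|^2}{b'_{i,1}}\right]\ge\frac{\|w_{e,0}-w_{e,1}\|^2}{4b_i'}\ge\frac{(\nabla_ep)^2}{b'_i}.$$
So (A6), (A8) and (A10) give $Q\ge\langle p,Vp\rangle+\mathcal E_{\mathbf b'}(p)$. Therefore
$$Q=2\langle g,p\rangle-Q\le2\langle g,p\rangle-\langle p,Vp\rangle-\mathcal E_{\mathbf b'}(p)\le Q_{\mathbf b'}(V,g).$$

*Lower bound.* Choose $d_{i,\sigma}=a'_{i,\sigma}j^2$ with $0<a'_{i,\sigma}<a(F_{i,\sigma})$, and put $a_i'=(a'_{i,0}+a'_{i,1})/2$. The same three relations give
$$Q\ge\langle p,Vp\rangle+\sum_{e=(x,i)}C_ea'_i\|J_e\|^2 .$$
For any $u:S\to\mathbb R$, (A9) gives
$$\langle u,g\rangle=\langle u,(V-L)f\rangle=\langle u,Vp\rangle+\sum_eC_e\nabla_eu\,\langle\mathbf 1,J_e\rangle .$$
Applying the arithmetic-geometric mean inequality to each term,
$$2\langle u,g\rangle\le\langle u,Vu\rangle+\mathcal E_{\mathbf a'}(u)+\langle p,Vp\rangle+\sum_eC_ea_i'\|J_e\|^2\le\langle u,Vu\rangle+\mathcal E_{\mathbf a'}(u)+Q .$$
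By (5), $Q_{\mathbf a'}(V,g)\le Q$.

Letting $\mathbf a'\to\mathbf a$ and $\mathbf b'\to\mathbf b$ proves Theorem 1. □

***Proof of Proposition 1(i):*** Take one link with phase-type timers and $V=\lambda$. There is a single edge $e$. The equation $(\lambda-L)f=g$ gives $\dot z=\lambda z$ for each timer. By (A2) and (A3), $w_{e,0}=Z_0(\lambda)J_e$ and $w_{e,1}=-Z_1(\lambda)J_e$.

Put $r=(Z_0(\lambda)+Z_1(\lambda))/2$. Then (A7) gives $J_e=\nabla_ep/r$. By (A9), $p$ solves the resolvent equation of the $r$-stretched exponential network. Hence $Q(\lambda,g)=Q_r(\lambda,g)$. Lemmas 4 and 5 extend this identity to general laws.

For nonzero $g$ of mean zero, $Q_r(\lambda,g)=\|g\|^2/(\lambda+\gamma/r)$ with $\gamma=1/m_{1,0}+1/m_{1,1}$. Let $\lambda\downarrow0$ and use $Z(0+)=c^2$. □

## APPENDIX B: PROOF OF THEOREM 2

For $k\in x$, write $D_ku(x)=u(x)-u(x-k)$. Since mean transmission times are 1, an edge $e=(x,i)$ has $C_e=\pi(x+i)$. Thus $\mathcal E(u)=\sum_x\pi(x)\sum_{k\in x}(D_ku(x))^2$. Define the second-order form
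$$\mathcal H(u)=\sum_x\pi(x)\sum_{i,k\in x,\ i\ne k}(D_iD_ku(x))^2,$$
where the inner sum is over ordered pairs.

***Lemma 3:*** $\mathcal H(u)\le\|L^0u\|^2+(\Lambda-1)\mathcal E(u)$.

***Proof:*** Write $-L^0u=\sum_i\delta_i$. Here $\delta_i(x)$ equals $D_iu(x)$ if $i\in x$, equals $-\rho_i\nabla_{(x,i)}u$ if $i$ is free in $x$, and is 0 otherwise. We expand $\|L^0u\|^2=\sum_{i,k}\langle\delta_i,\delta_k\rangle$.

Suppose $i\neq k$ are not adjacent. Then $\delta_i\delta_k$ is supported on the disjoint squares $\{y,y+i,y+k,y+i+k\}\subseteq S$. The four corners of one square contribute
$$\pi(y)\rho_i\rho_k\big(\nabla_{(y+k,i)}u-\nabla_{(y,i)}u\big)\big(\nabla_{(y+i,k)}u-\nabla_{(y,k)}u\big)=\pi(y+i+k)\big(D_iD_ku(y+i+k)\big)^2 .$$
These pairs sum to $\mathcal H(u)$.

The terms with $i=k\in x$ sum to $\mathcal E(u)$.

In every remaining nonzero term, $i$ and $k$ are both free in $x$, and are equal or adjacent. Let $\phi_i(x)=\sqrt{\rho_i}\,\nabla_{(x,i)}u$ if $i$ is free in $x$, and $\phi_i(x)=0$ otherwise. The remaining terms sum to
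$$\sum_x\pi(x)\,\phi(x)^\top\Gamma\phi(x)\ge-\Lambda\sum_x\pi(x)|\phi(x)|^2=-\Lambda\,\mathcal E(u).\qquad\square$$

***Proof of Theorem 2:*** By Lemmas 4 and 5, and by continuity of (11) in $a_*,b_*,M$, we may assume that the timers are phase-type. We may also assume that $a(F_{i,0})>a_*$ and $b(F_{i,0})<b_*$. We keep the notation of Appendix A.

*1) Dissipation from the backoff alone.* For backoffs choose $d=(a_*j^2+w^2/b_*)/2$. For transmissions choose $d=0$, with the inner product of $L^2(\nu)$. Lemma 2 allows both choices. With $f=(V-L)^{-1}g$, (A8) and (A10) give

$$Q\ge\langle f,Vf\rangle+\frac14\sum_eC_e\Big(a_*\|J_e\|^2+\frac{\|w_{e,0}\|^2}{b_*}\Big).\tag{B1}$$

This does not control the transmission voltage $w_{e,1}$. We eliminate that voltage with a test function built from the ages of the current transmissions.

*2) The age function.* Consider a transmission timer with mean 1, second moment $1+c^2$ and third moment at most $M$. In equilibrium, its age $t$ and phase $n$ have joint density $(\alpha e^{Tt})_n$. Put $\eta=\nu(-T)^{-1}=\alpha T^{-2}$. The conditional mean age in phase $n$ is $\eta_n/\nu_n$. Center it by setting
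$$\xi(n)=\eta_n/\nu_n-(1+c^2)/2 .$$
The age has density $1-F(t)$, so its variance is at most $M/3-1/4$. Conditioning reduces variance, so

$$\nu\xi=0,\qquad\|\xi\|^2\le M/3-1/4=a_*K/4 .\tag{B2}$$

Since $\eta T=-\nu$ and $\eta\theta=1$, we also have

$$\langle\xi,\dot f\rangle=(y-\nu f)-\tfrac12(1+c^2)j=\tfrac12(w-c^2j).\tag{B3}$$

Write $\xi_k$ and $c_k^2$ for these quantities at link $k$. In the tensor product, the functions $\xi_k$ of distinct active links are orthogonal to each other and to $\mathbf 1$.

*3) The corrected test function.* Let $u=(V-L^0)^{-1}g$, so that $Q^0=\langle u,Vu\rangle+\mathcal E(u)$. Define
$$v_x=\sum_{k\in x}D_ku(x)\,\xi_k ,$$
and for $e=(x,i)$,
$$h_e=\sum_{k\in x}D_iD_ku(x+i)\,\xi_k\in\mathcal K_e .$$
Orthogonality, (B2) and $a_*\le1$ give

$$\langle v,g\rangle=\langle v,Vu\rangle=0,\qquad\langle v,Vv\rangle\le\tfrac K4(\max V)\,\mathcal E(u),\qquad\sum_eC_e\|h_e\|^2\le\tfrac{a_*K}{4}\mathcal H(u).\tag{B4}$$

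At the two ends of $e$, the only part of $v$ that depends on the phase of link $i$ is the term $(\nabla_eu)\,\xi_i$ at $x+i$. Apply (B3), with $j=-J_e$, to that term. Apply (A9) to the rest. This gives
$$\langle v,L_ef\rangle=\tfrac12C_e\nabla_eu\,\langle\mathbf 1,w_{e,1}+c_i^2J_e\rangle-C_e\langle h_e,J_e\rangle .\tag{B5}$$
The sum of the left side over all edges is $\langle v,Vf\rangle$, because $\langle v,(V-L)f\rangle=\langle v,g\rangle=0$.

On the other hand, $g=(V-L^0)u$ and (A7) give
$$Q=\langle g,p\rangle=\langle u,Vf\rangle+\tfrac12\sum_eC_e\nabla_eu\,\langle\mathbf 1,w_{e,0}-w_{e,1}\rangle .$$
Using (B5) to eliminate $w_{e,1}$, we obtain

$$Q=\langle u-v,Vf\rangle+\tfrac12\sum_eC_e\nabla_eu\,\langle\mathbf 1,w_{e,0}\rangle+\sum_{e=(x,i)}C_e\big\langle\tfrac12c_i^2(\nabla_eu)\mathbf 1-h_e,\ J_e\big\rangle .\tag{B6}$$

*4) Conclusion.* Every occurrence of $f$ in (B6) is controlled by (B1). Cauchy–Schwarz bounds $Q^2$ by $Q$ times the right side of the following inequality, and therefore
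$$Q\le\langle u,Vu\rangle+\langle v,Vv\rangle+\Big(b_*+\frac{\max_ic_i^4}{a_*}\Big)\mathcal E(u)+\frac4{a_*}\sum_eC_e\|h_e\|^2 .$$

Cauchy–Schwarz for moments gives $(1+c_i^2)^2\le M$. Hence $c_i^4\le M-1\le a_*K$. By (B4) and Lemma 3,
$$Q\le\langle u,Vu\rangle+\big(b_*+K\Lambda+\tfrac K4\max V\big)\mathcal E(u)+K\|L^0u\|^2 .$$
Finally,
$$\|L^0u\|^2=\|g-Vu\|^2\le2\|g\|^2+2(\max V)\langle u,Vu\rangle .$$
Since $b_*\ge1$, (11) follows. □

## APPENDIX C: PROPERTIES OF THE IMPEDANCE

***Proof of Lemma 1:*** From $Z(+\infty)=1$ we get $a(F)\le1\le b(F)$.

Suppose that Cramér's condition holds. Then $|\hat F(\mathrm i\omega)|<1$ for $\omega\ne0$, since equality at $\omega$ would imply equality at all its multiples. So for each $\delta>0$, $|\hat F(\mathrm i\omega)|$ is bounded away from 1 on $|\omega|\ge\delta$.

Seen from a point of the right half-plane with $|s|\ge\delta$, the segment $[-\mathrm i\delta,\mathrm i\delta]$ has harmonic measure at most $1/2$. By the Poisson formula, $|\hat F(s)|$ is bounded away from 1 on all such points. The second-order expansion of $\hat F$ gives $Z(s)\to c^2>0$ as $s\to0$ in the closed half-plane.

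Thus $Z$ is bounded and continuous on the closed half-plane. On the axis,
$$\operatorname{Re}Z(\mathrm i\omega)=\frac{1-|\hat F(\mathrm i\omega)|^2}{|1-\hat F(\mathrm i\omega)|^2}\tag{C1}$$
has a positive infimum. By the Poisson formula, all values of $Z$ lie in the closed convex hull of its values on the axis. The conditions in (8) describe a half-plane and a disc, which are convex. So (8) may be evaluated on the axis, $a(F)>0$, and $b(F)\le\sup|Z|^2/a(F)<\infty$.

Suppose that Cramér's condition fails. Then $\hat F(\mathrm i\omega_n)\to\zeta$ for some $\omega_n\to\infty$ and $|\zeta|=1$. If $Y$ has law $F$, then $e^{-\mathrm i\omega_nY}\to\zeta$ in $L^2$. Hence $\hat F(\mathrm ik\omega_n)\to\zeta^k$ for each integer $k\ge1$. The powers $\zeta^k$ come arbitrarily close to 1, so $Z$ is unbounded. Since $|Z|\le b(F)$, we have $b(F)=\infty$.

Finally, any $F$ is a weak limit of laws with densities, finite variance and the same mean. Their impedances converge pointwise to $Z$, so $a(F)\ge0$. □

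We now verify Table I. By scale invariance, take $m=1$.

*1) Uniform law.* Here $\hat F(\mathrm i\omega)=\kappa e^{-\mathrm i\omega}$ with $\kappa=\sin\omega/\omega$. By (C1), $\operatorname{Re}Z(\mathrm i\omega)\ge1/3$ is equivalent to $1+\kappa\cos\omega-2\kappa^2\ge0$. With $y=2|\omega|$, this reads
$$\psi(y)=y^2+y\sin y+4\cos y-4\ge0 .$$
We have $\psi(0)=0$ and
$$\psi'(y)=(2+\cos y)\Big(y-\frac{3\sin y}{2+\cos y}\Big).$$
The last factor vanishes at 0 and has derivative $(1-\cos y)^2/(2+\cos y)^2\ge0$. So $\psi\ge0$. Since $Z(0)=1/3$, we conclude that $a(F)=1/3$.

The bound $b(F)\le2$ is equivalent to $|Z-1|\le1$. Direct substitution gives
$$|Z(\mathrm i\omega)-1|^2=\frac{4(\kappa-\cos\omega)^2}{\omega^2\big[(\kappa-\cos\omega)^2+\sin^2\omega\big]} .$$
For $|\omega|\ge2$ this is at most 1. For $0<|\omega|<2$, drop the first term of the bracket to get
$$|Z(\mathrm i\omega)-1|\le\frac{2(1-\omega\cot\omega)}{\omega^2}=\sum_{n\ge1}\frac{4}{n^2\pi^2-\omega^2}\le\frac{1-2\cot2}{2}<1 .$$

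*2) Two-stage Erlang law.* Here $Z(s)=1-2/(4+s)$. It maps the half-plane onto the open disc with diameter $[1/2,1]$.

*3) Finite mixture of exponentials.* Take $T$ diagonal, so that $\alpha_n=\nu_n\theta_n$. Then $\mathsf A$ is self-adjoint in $L^2(\nu)$, and $\alpha z=\langle\mathsf B,z\rangle_{L^2(\nu)}$ whenever $\nu z=0$. By (A3),
$$Z(s)=1+\sum_n\frac{\gamma_n}{s+\lambda_n},\qquad\gamma_n\ge0,\quad\lambda_n>0 .$$
The $n$th term lies in the disc with diameter $[0,\gamma_n/\lambda_n]$. So $Z$ lies in the disc with diameter $[1,c^2]$, and it approaches both endpoints.

*4) Constant law.* Here $Z(0+)=0$ and Cramér's condition fails.

## APPENDIX D: REDUCTION TO PHASE-TYPE TIMERS

***Lemma 4:*** For each timer law $F$ there are phase-type laws $F_n\to F$ weakly, with the same mean as $F$, such that
$$\liminf a(F_n)\ge a(F),\qquad\limsup b(F_n)\le b(F).$$
If $F$ has a finite third moment, the third moments also converge.

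***Proof:*** *1) Poisson approximation.* Let $Y$ have law $F$. Given $Y$, let $I$ be Poisson with mean $nY$. Put $\epsilon_n=\Pr\{I=0\}=\hat F(n)$, which tends to 0.

Condition on $I\ge1$, and let $\tilde F_n$ be the law of a sum of $I$ independent exponentials of rate $n$. Its mean is $m/(1-\epsilon_n)$. Its transform is $(\hat F(\varphi)-\epsilon_n)/(1-\epsilon_n)$, where $1/\varphi=1/s+1/n$. Its impedance therefore satisfies

$$\tilde Z_n(s)+1=(1-\epsilon_n)\Big(Z(\varphi)+1+\frac{2}{mn}\Big).\tag{D1}$$

The map $s\mapsto\varphi$ preserves the right half-plane, so $\liminf a(\tilde F_n)\ge a(F)$.

If $b(F)<\infty$, then by Lemma 1 the range of $Z$ lies in a compact subset of the open right half-plane. By (D1), the range of $\tilde Z_n$ lies within $o(1)$ of the range of $Z$. Hence $\limsup b(\tilde F_n)\le b(F)$.

Given $Y$, and before conditioning on $I\ge1$, the sum has first three cumulants $Y$, $2Y/n$ and $6Y/n^2$. This gives weak convergence and convergence of the stated moments.

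*2) Truncation.* Fix $n$, and let $I$ have its conditioned law, with mean $\mu$. Put $\zeta=n/(n+s)$, which lies in the disc $|\zeta-\frac12|\le\frac12$. Define
$$U_1(\zeta)=\sum_{k\ge0}\Pr\{I>k\}\zeta^k,\qquad U_2(\zeta)=\sum_{k\ge0}\zeta^k\sum_{l>k}\Pr\{I>l\}.$$
Then $1-E[\zeta^I]=(1-\zeta)U_1$ and $\mu-U_1=(1-\zeta)U_2$. It follows that
$$\tilde Z_n+1=\frac{2(U_1+U_2)}{\mu U_1}.$$
Both series have summable coefficients, since $E[I^2]<\infty$. The function $U_1$ has no zero on the closed disc, because $U_1(1)=\mu$ and $|E[\zeta^I]|<1$ at its other points.

Replace $I$ by $\min(I,\ell)$, which gives a phase-type law. As $\ell\to\infty$, the coefficients of $U_1$ and $U_2$ increase to their original values. The impedances therefore converge uniformly. The laws and their moments converge too.

Choose $\ell$ large enough for each $n$, and rescale to mean $m$. Rescaling does not change $a$ or $b$. □

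***Lemma 5:*** In the equilibrium network, almost surely no two timers expire together. If all timer laws converge weakly, with their means fixed, then $Q(V,g)$ converges.

***Proof:*** At time 0 the residual timers have a joint density. So the first expiry is unique, and the other $N-1$ residuals have a joint density just after it.

We continue by induction, conditioning on the initial state and on the sequence of links that have expired. Suppose link $i$ has just expired, and the residuals $(r_k)_{k\ne i}$ have a joint density. Link $i$ draws an independent timer $r_i$, which starts running. Any equality between two residuals has probability zero, so the next expiry is unique.

If link $i$ expires next, then for fixed $r_i$ the other residuals are translated. If a link $k\neq i$ expires next, the remaining residuals are $r_i-r_k$ and, for each $l\ne i,k$, either $r_l$ or $r_l-r_k$. For fixed $r_i$, this is an invertible affine image of $(r_l)_{l\ne i}$. In both cases a joint density is preserved, which completes the induction.

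For the second statement, the law $\pi$ is fixed, and the residual densities converge in $L^1$ by Scheffé's lemma. Couple the networks so that they have the same initial state, and so that all initial residuals and all later timers converge almost surely.

The limiting network has no ties. So for every $k$, the first $k$ expiries eventually occur at the same links as in the limit, and their times converge. The expiry times of the limit tend to infinity, because each sequence of timers has an infinite sum. Hence, almost surely, the states converge at almost every $t$.

The integrand in (4) is bounded by $(\max|g|)^2e^{-t\min V}$. Dominated convergence completes the proof. □
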